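# LIMITS OF CONE REDUCTION FOR CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Sensitivity analysis of generalized equations with nonpolyhedral constraints often rests on a local reduction of the constraint set to a convex cone. We ask whether such a reduction can always be achieved by adding variables. We consider convex sets described by a cone reducible constraint satisfying Robinson's constraint qualification. We assume either that the data are $C^\infty$, or that they are $C^2$ and the set is definable in an o-minimal structure. We prove that the set of moments of degree at most four in three variables is not a projection of any such set. This extends Scheiderer's theorem for that set from linear matrix inequalities to nonlinear constraints. The corresponding set in two variables is a spectrahedron, but we prove that all its representations of this kind are degenerate. In each of them, Lagrange multipliers are nonunique for almost every quartic objective with a positive definite leading form.

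## 1. Introduction

This paper concerns representations of a convex set $C\subset V$ in the form

$$C=\pi(\Phi),\qquad \Phi:=\{z\in\Omega: G(z)\in K\}, \tag{1.1}$$

where $X$, $Y$, and $V$ are finite-dimensional Euclidean spaces, $\Omega\subset X$ is open and convex, $G:\Omega\to Y$, $K\subset Y$ is closed and convex, and $\pi:X\to V$ is an affine mapping with linear part $\pi_0$. We require that $\Phi$ be convex and that Robinson's constraint qualification hold on $\Phi$. A variational inequality $-F(v)\in N_C(v)$ then turns into the generalized equations

$$\pi_0^*F(\pi z)+DG(z)^*\lambda=0,\qquad \lambda\in N_K(G(z)). \tag{1.2}$$

Shapiro [17] linearized such equations under the assumption that $K$ is *cone reducible*, that is, locally equivalent to a convex cone. The curvature of $K$ then enters through a quadratic function, the sigma term. The same assumption underlies much of the later theory (see, e.g., [8, 11, 13]). It holds for polyhedra and for the second-order and semidefinite cones, and it passes to products and nondegenerate preimages [17, Sec. 3]. A set that is not cone reducible may still have a representation (1.1) in which $K$ is. The reach of the reduction approach therefore depends on two questions. Does every closed convex semialgebraic set have such a representation? When one exists, can it be chosen nondegenerate? The second question is a form of Nie's problem [14, Sec. 5] of removing the singularities of a convex set by a convex lift, in which corners and conic points are tolerated.

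The closest earlier result is due to Scheiderer [16]. He proved that moment cones and cones of nonnegative polynomials are not projections of spectrahedra, except in Hilbert's three cases. Separable states and copositive matrices were treated in [10] and [4]. These results concern an affine $G$ and a semidefinite cone $K$, for which duality produces sums of squares. Other cones were excluded in [15] under a bound on the length of their chains of faces. Neither approach applies directly to a nonlinear $G$ and an arbitrary cone reducible $K$.

We answer both questions in the negative for representations that are *smooth* ($G$ and the reduction mappings are $C^\infty$) or *definable* (these mappings are $C^2$ and $\Phi$ is definable in an o-minimal structure). Let $\mathcal M_{n,d}$ be the closed convex set of normalized moment sequences of degree at most $2d$ in $n$ variables. Theorem 5.2 states the following.

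- The set $\mathcal M_{n,d}$ has a nondegenerate smooth or definable representation iff $n=1$ or $d=1$.
- It has a smooth representation in which $G$ is convex with respect to $K$ iff $n=1$, $d=1$, or $n=d=2$.
- If $n\ge3$ and $d\ge2$, it has no smooth or definable representation at all.

We obtain similar nonexistence results for nonnegative polynomials and separable matrices, in the dimensions listed in Corollary 4.1. We also show that no smooth or definable representation removes the degeneracy of the semidefinite moment relaxations with $n\ge2$ and $d\ge2$ (Theorem 5.1).

The argument has two steps. First, we lift a polynomial family of points of $C$ to a differentiable family in $\Phi$, up to a negligible error. Averages of nearby lifted points then supply tangent directions to $\Phi$, and we show that no reduction can account for the curvature in these directions. The idea of translating and rescaling a nonnegative polynomial at a generic point comes from [16]. Combinations of point evaluations with one negative weight were used in [3] to separate nonnegative polynomials from sums of squares. Here such combinations come from the cone structure itself.

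Our notation is as follows. The tangent and normal cones to $K$ at $y$ are $T_K(y)$ and $N_K(y)$. For a closed convex cone $Q$, we write $Q^-$ for its polar and $\operatorname{lin}(Q):=Q\cap(-Q)$, and we call $Q$ pointed if $\operatorname{lin}(Q)=\{0\}$. Relative interior and distance are denoted by $\operatorname{ri}$ and $\operatorname{dist}$. A null set is a set of Lebesgue measure zero. The word "definable" refers to an o-minimal structure on the real field [9]. Semialgebraic sets are definable, and so are sets described by polynomials, exponentials, and logarithms.

## 2. Extended Formulations

In this section, we specify the representations to be studied and record the cases in which moment sets have them.

**Definition 2.1** ([5]). Let $r\in\{2,\infty\}$. A closed convex set $K\subset Y$ is *$C^r$-cone reducible* if for every $y_0\in K$ one can find an open neighborhood $\mathcal V$ of $y_0$, a pointed closed convex cone $Q$ in a Euclidean space $Z$, and a $C^r$ submersion $\Xi:\mathcal V\to Z$ with $\Xi(y_0)=0$ and $K\cap\mathcal V=\Xi^{-1}(Q)$.

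Semidefinite cones are $C^\infty$-cone reducible. This property is preserved by products and by preimages under $C^\infty$ submersions [17, Sec. 3].

**Definition 2.2.** An *extended formulation*, or simply a *formulation*, of $C$ is a representation (1.1) in which $\Phi$ is convex, $G$ is $C^2$, $K$ is $C^2$-cone reducible, and Robinson's constraint qualification

$$DG(z)X+T_K(G(z))=Y \tag{2.1}$$

holds at every $z\in\Phi$. The formulation is called

(i) *smooth* if $G$ is $C^\infty$ and $K$ is $C^\infty$-cone reducible;

(ii) *definable* if $\Phi$ is definable;

(iii) *jointly convex* if $G$ is convex with respect to $K$, in the sense that the set

$$\widehat K:=\{(z,y)\in\Omega\times Y:G(z)+y\in K\} \tag{2.2}$$

is convex;

(iv) *nondegenerate* if every $z\in\Phi$ is nondegenerate, i.e., satisfies (2.1) with $\operatorname{lin}(T_K(G(z)))$ in place of $T_K(G(z))$.

**Example 2.1.** Every projection of a nonempty spectrahedron has a smooth, definable, jointly convex formulation. Indeed, restrict the variables to the affine hull of the spectrahedron and the matrices to the orthogonal complement of their common kernel. The resulting linear matrix inequality is strictly feasible, which gives (2.1).

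Every affine image of a $C^2$-cone reducible set $K$ has a nondegenerate formulation, with $G$ the identity. Conversely, in a nondegenerate formulation the set $\Phi$ is cone reducible at each of its points [17, Proposition 3.2].

**Remark 2.1.** Without a constraint qualification the problem would be trivial, since every nonempty closed convex set equals $\{z:g(z)\le0\}$ for some nonnegative convex $C^\infty$ function $g$ [2]. Convexity of $\Phi$ is also essential. Without it, moment sequences could be parameterized by atoms and weights.

Consider a formulation and a point $z_0\in\Phi$. Let $\Xi$ reduce $K$ to $Q$ at $G(z_0)$, and put $\mathcal G:=\Xi\circ G$. Then $\mathcal G(z_0)=0$, the set $\Phi$ coincides with $\mathcal G^{-1}(Q)$ near $z_0$, and (2.1) gives $D\mathcal G(z_0)X+Q=Z$. By Robinson's stability theorem [5, Theorem 2.87] and the local Lipschitz continuity of $\mathcal G$, there is $\kappa>0$ such that

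$$\kappa^{-1}\operatorname{dist}(\mathcal G(z),Q)\le\operatorname{dist}(z,\Phi)\le\kappa\operatorname{dist}(\mathcal G(z),Q)\quad\text{for all $z$ near $z_0$}. \tag{2.3}$$

The same theorem gives $\eta>0$ such that

$$\text{for every $y$ with $\|y\|\le\eta$ there is $z$ with $\|z-z_0\|\le1$ and $(z,y)\in\widehat K$}. \tag{2.4}$$

**Example 2.2.** Let $n,d\ge1$. Let $\mathbb R[x]_{2d}$ be the space of polynomials of degree at most $2d$ in $x\in\mathbb R^n$, and let $\mathcal P_{n,d}$ be the cone of those that are nonnegative on $\mathbb R^n$. In the dual space, let $\delta_x$ denote evaluation at $x$, and define

$$\mathcal M_{n,d}:=\{L: L(1)=1,\ L(f)\ge0\ \text{ for all } f\in\mathcal P_{n,d}\},$$

$$\mathcal L_{n,d}:=\{L: L(1)=1,\ L(g^2)\ge0\ \text{ whenever } \deg g\le d\}.$$

The *moment set* $\mathcal M_{n,d}$ is semialgebraic and is the closed convex hull of the points $\delta_x$. Minimizing a polynomial $f$ over $\mathbb R^n$ amounts to minimizing the linear function $L\mapsto L(f)$ over $\mathcal M_{n,d}$. The set $\mathcal L_{n,d}\supset\mathcal M_{n,d}$ is a spectrahedron, the usual semidefinite relaxation. By Hilbert's theorem [12], the two sets coincide if $n=1$, $d=1$, or $n=d=2$.

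**Proposition 2.1.** *If $n=1$ or $d=1$, then $\mathcal M_{n,d}$, regarded as a subset of the affine space $\{L:L(1)=1\}$, is $C^\infty$-cone reducible.*

**Proof.** For $d=1$, the set is given by $S-mm^T\succeq0$, where $m$ is the vector of first moments and $S$ is the matrix of second moments. The mapping $(m,S)\mapsto S-mm^T$ is a submersion, and the claim follows.

For $n=1$, we use one step of the classical continued fraction algorithm (see [1]). Let $H_d\subset\mathbb R^{2d+1}$ be the cone of all $y$ with $(y_{i+j})_{i,j=0}^d\succeq0$. If $y_0>0$, put $u(s):=\sum_{j=0}^{2d}y_js^j$ and write

$$1/u(s)=b_0-b_1s-s^2\tilde u(s),\qquad \tilde u(s)=\sum_{j\ge0}\tilde y_js^j .$$

The mapping $y\mapsto(b_0,b_1,\tilde y_0,\dots,\tilde y_{2d-2})$ is a diffeomorphism of $\{y_0>0\}$ onto $\{b_0>0\}$. Direct calculation gives

$$\frac{su(s)-tu(t)}{s-t}=u(s)u(t)\left[b_0+st\,\frac{s\tilde u(s)-t\tilde u(t)}{s-t}\right].$$

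Comparing the coefficients of $s^it^j$ for $i,j\le d$ shows that $(y_{i+j})_{i,j=0}^d$ is congruent to the direct sum of $b_0$ and $(\tilde y_{i+j})_{i,j=0}^{d-1}$. Hence the diffeomorphism carries $H_d\cap\{y_0>0\}$ onto $(0,\infty)\times\mathbb R\times H_{d-1}$, and $\mathcal M_{1,d}$ onto $\{1\}\times\mathbb R\times H_{d-1}$.

It remains to check that every $H_d$ is $C^\infty$-cone reducible. We use induction, starting from $H_0=\mathbb R_+$. At the origin, the identity is a reduction. We may view $H_d$ as the cone of functionals on binary forms of degree $2d$ that are nonnegative on squares, so $H_d$ is invariant under rotations of the plane. The $2d$th powers of linear forms span the binary forms of degree $2d$, so a nonzero element of $H_d$ is positive on one of these powers. After a rotation we may assume that $y_0>0$, and the induction hypothesis applies. ☐

## 3. Approximate Sections

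We need to lift a polynomial family of points of $C$ to a differentiable family in $\Phi$. For smooth data that are not definable, we construct only an approximate lift, with an error vanishing to infinite order. The induction in the next lemma is modeled on the usual proof of Sard's theorem.

**Lemma 3.1.** *Let $M$ be a second countable $C^\infty$ manifold, and let $\rho:M\to\mathbb R^m$, $m\ge1$, and $\Theta:M\to\mathbb R^l$ be $C^\infty$ mappings. There is a null set $A\subset\mathbb R^m$ with the following property. If $\Theta(w)=0$ and $a:=\rho(w)\notin A$, then there is a $C^\infty$ mapping $s$ from a neighborhood of $a$ into $M$ such that*

$$s(a)=w,\qquad \rho(s(x))=x,\qquad \Theta(s(x))=O(\|x-a\|^r)\ \text{ for every } r.$$

**Proof.** We use induction on $\dim M$. If $\dim M=0$, then $M$ is countable and we take $A:=\rho(M)$. In general, by using a countable atlas, we may assume that $M$ is an open subset of a Euclidean space.

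Let $\theta$ range over the components of $\Theta$ and their partial derivatives of all orders. Each set

$$M_\theta:=\{w\in M:\theta(w)=0,\ D\theta(w)\ne0\}$$

is empty or is a manifold of dimension $\dim M-1$. The induction hypothesis, applied to the restrictions of $\rho$ and $\Theta$ to $M_\theta$, gives a null set $A_\theta$. Let $A$ be the union of these countably many sets and the set of critical values of $\rho$. By Sard's theorem, $A$ is null.

Suppose that $\Theta(w)=0$ and $\rho(w)\notin A$. If some derivative of $\Theta$ is nonzero at $w$, then, by considering one of least order, we find $\theta$ with $w\in M_\theta$. The required mapping $s$ then exists with values in $M_\theta$. Otherwise all derivatives of $\Theta$ vanish at $w$. Since $\rho$ is a submersion at $w$, it has a $C^\infty$ local section through $w$, and any such section has the required properties. ☐

**Proposition 3.1.** *Consider a smooth or definable formulation of $C$. Let $U\subset\mathbb R^m$ be an open ball and $c:U\to C$ a polynomial mapping. There is a null set $A\subset U$ with the following property. For every $a\in U\setminus A$, every $z_0\in\Phi$ with $\pi z_0=c(a)$, and every integer $r\ge1$, there is a $C^r$ mapping $z(\cdot)$, defined near $a$, such that $z(a)=z_0$ and*

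$$\operatorname{dist}(z(x),\Phi)+\|\pi z(x)-c(x)\|=O(\|x-a\|^r). \tag{3.1}$$

**Proof.** Suppose that the formulation is definable. It suffices to consider $r>m+\dim X$. By cell decomposition [9], the definable set $\{(x,z)\in U\times\Phi:\pi z=c(x)\}$ is a finite union of $C^r$ manifolds. By Sard's theorem, the critical values of the projection $(x,z)\mapsto x$ on these manifolds form a null set. Through every point lying over any other value there passes a $C^r$ local section, for which the left-hand side of (3.1) is zero. We take for $A$ the union of these null sets over $r$.

Suppose now that the formulation is smooth. Put $\nu(y):=\dim\operatorname{lin}(T_K(y))$ for $y\in K$. If $\Xi:\mathcal V\to Z$ is a reduction at $y_0$, then for $y\in K\cap\mathcal V$ we have $T_K(y)=D\Xi(y)^{-1}T_Q(\Xi(y))$, and hence

$$\nu(y)=\nu(y_0)+\dim\operatorname{lin}\big(T_Q(\Xi(y))\big).$$

The last lineality space contains $\Xi(y)$. Thus $\nu(y)=\nu(y_0)$ implies $\Xi(y)=0$. Each level set of $\nu$ is covered by countably many such neighborhoods of its own points. We obtain countably many $C^\infty$ reductions $\Xi_j:\mathcal V_j\to Z_j$ whose zero sets cover $K$. Note that $\Xi_j$ is a reduction at every point of its zero set.

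For each $j$, apply Lemma 3.1 to

$$M:=\{(x,z)\in U\times\Omega:G(z)\in\mathcal V_j\},\quad \rho(x,z):=x,\quad\Theta(x,z):=\big(\Xi_j(G(z)),\ \pi z-c(x)\big),$$

and let $A$ be the union of the resulting null sets. Given $a$ and $z_0$ as in the statement, choose $j$ with $\Xi_j(G(z_0))=0$. The lemma provides a section $x\mapsto(x,z(x))$ through $(a,z_0)$ along which $\Theta$ vanishes to infinite order. Now (3.1) follows from (2.3) with $\mathcal G=\Xi_j\circ G$. ☐

We will use these sections through their averages. Let $z(\cdot)$ be as above with $r\ge3$, and fix $x_1,\dots,x_N\in\mathbb R^m$. For real weights $p=(p_1,\dots,p_N)$ with sum one and for small $\varepsilon>0$, put

$$z_\varepsilon(p):=\sum_ip_i\,z(a+\varepsilon x_i).$$

By (3.1), the convexity of $\Phi$, and Taylor's formula, we have, as $\varepsilon\downarrow0$,

$$\pi z_\varepsilon(p)=\sum_ip_i\,c(a+\varepsilon x_i)+O(\varepsilon^r), \tag{3.2}$$

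$$\operatorname{dist}(z_\varepsilon(p),\Phi)=O(\varepsilon^r)\quad\text{if } p\ge0, \tag{3.3}$$

$$z_\varepsilon(p)=z_0+\frac{\varepsilon^2}{2}\sum_ip_iD^2z(a)(x_i,x_i)+O(\varepsilon^3)\quad\text{if }\sum_ip_ix_i=0. \tag{3.4}$$

## 4. Convex Sets without Extended Formulations

In this section, we describe a pattern of supporting hyperplanes that obstructs cone reduction in every lift of the kinds considered. We call a finite set $\{x_1,\dots,x_N\}\subset\mathbb R^m$ *$k$-admissible* if no nonzero polynomial of degree at most $k$ vanishes on it and the origin is an interior point of its convex hull.

**Definition 4.1.** Let $k\ge2$. A convex set $C$ has a *contact configuration of order $k$* if there are an open ball $U\subset\mathbb R^m$, a polynomial mapping $c:U\to C$, and a $k$-admissible set $\{x_1,\dots,x_N\}$ with the following property. For every $a\in U$ and all small $\varepsilon>0$, there are affine functions $\ell_\varepsilon$, nonnegative on $C$ and with gradients bounded as $\varepsilon\downarrow0$, such that

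$$\ell_\varepsilon(c(a))=\varepsilon^{2k},\qquad \ell_\varepsilon(c(a+\varepsilon x_i))=0,\quad i=1,\dots,N. \tag{4.1}$$

The two theorems below share the following preparation. Suppose that $C$ has such a configuration and a smooth or definable formulation. Choose $a$, $z_0$, and $z(\cdot)$ as in Proposition 3.1, with $r:=4k+2$.

By admissibility, there are weights $p_i>0$ with $\sum p_i=1$ and $\sum p_ix_i=0$. Moreover, the evaluations at the points $x_i$ span the dual of the space of polynomials of degree at most $k$. Hence there are real numbers $q_i$ such that

$$\sum_iq_i\,g(x_i)=g(0)\quad\text{whenever }\deg g\le k. \tag{4.2}$$

Put $p^t:=tp+(1-t)q$. These weights sum to one, and there is $t_0\in(0,1)$ such that $p^t\ge0$ for $t\in[t_0,1]$. By (3.2), (3.3), and (4.1),

$$\ell_\varepsilon(\pi z_0)=\varepsilon^{2k},\qquad \ell_\varepsilon(\pi z_\varepsilon(p^t))=O(\varepsilon^r)\quad\text{for }t\in[0,1], \tag{4.3}$$

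$$\operatorname{dist}(z_\varepsilon(p^t),\Phi)=O(\varepsilon^r)\quad\text{for }t\in[t_0,1]. \tag{4.4}$$

**Theorem 4.1.** *A convex set with a contact configuration of order $2$ has neither a smooth nor a definable formulation.*

**Proof.** Assume the contrary, and use the above notation with $k=2$ and $t:=t_0$. Put $u:=z_\varepsilon(p)-z_0$ and $u':=z_\varepsilon(p^t)-z_0$. By (4.2), the first and second moments of $q$ vanish. Therefore (3.4) gives a vector $h\in X$ such that

$$u=\varepsilon^2h+O(\varepsilon^3),\qquad u'=t\varepsilon^2h+O(\varepsilon^3).$$

Define

$$\alpha:=\frac{1+t^2}{(1+t)^2},\qquad \bar z:=z_0+\alpha(u+u').$$

Let $\mathcal G$ be the reduced mapping at $z_0$, and write $J:=D\mathcal G(z_0)$ and $b:=\frac12D^2\mathcal G(z_0)(h,h)$. Since $\mathcal G(z_0)=0$, we have

$$\mathcal G(\bar z)=\alpha J(u+u')+\alpha^2(1+t)^2\varepsilon^4b+o(\varepsilon^4),$$

$$\alpha\big[\mathcal G(z_0+u)+\mathcal G(z_0+u')\big]=\alpha J(u+u')+\alpha(1+t^2)\varepsilon^4b+o(\varepsilon^4).$$

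By the choice of $\alpha$, the two right-hand sides differ by $o(\varepsilon^4)$. By (4.4) and (2.3), both $\mathcal G(z_0+u)$ and $\mathcal G(z_0+u')$ lie within $o(\varepsilon^4)$ of $Q$. Since $Q$ is a convex cone, so does $\mathcal G(\bar z)$. Applying (2.3) again, we get $\operatorname{dist}(\bar z,\Phi)=o(\varepsilon^4)$. The functions $\ell_\varepsilon\circ\pi$ are nonnegative on $\Phi$ and have bounded gradients, so

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-4}\ell_\varepsilon(\pi\bar z)\ge0.$$

On the other hand, $\bar z=(1-2\alpha)z_0+\alpha z_\varepsilon(p)+\alpha z_\varepsilon(p^t)$. Hence (4.3) gives

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-4}\ell_\varepsilon(\pi\bar z)=1-2\alpha=-\frac{(1-t)^2}{(1+t)^2}<0,$$

a contradiction. ☐

**Remark 4.1.** If $\Phi$ is definable, the proof uses the constraint only at $z_0$, and only through (2.3). Thus, let $C$ be as in Theorem 4.1, and let $\Phi$ be any definable convex set with $\pi(\Phi)=C$. For almost every $a$ and every $z_0\in\Phi$ lying over $c(a)$, the set $\Phi$ cannot be written near $z_0$ as $\mathcal G^{-1}(Q)$, where $Q$ is a closed convex cone and $\mathcal G$ is a $C^2$ mapping that vanishes at $z_0$ and satisfies (2.3).

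For configurations of higher order, we use joint convexity and higher derivatives of the reduction.

**Theorem 4.2.** *A convex set with a contact configuration of any order $k\ge2$ has no smooth jointly convex formulation.*

**Proof.** Assume the contrary. We first extend $\ell_\varepsilon\circ\pi$ to the set $\widehat K$ of (2.2). The function

$$v_\varepsilon(y):=\inf\{\ell_\varepsilon(\pi z):(z,y)\in\widehat K\}$$

is convex, and $v_\varepsilon(0)\ge0$. By (2.4), it is bounded above on the ball $\|y\|\le\eta$, uniformly for small $\varepsilon$. It therefore has a subgradient $\lambda_\varepsilon$ at $0$, and these subgradients are bounded. The affine functions

$$\hat\ell_\varepsilon(z,y):=\ell_\varepsilon(\pi z)-\langle\lambda_\varepsilon,y\rangle$$

are then nonnegative on $\widehat K$ and have bounded gradients.

Put $w_0:=(z_0,0)$, and let $\Xi$ be a $C^\infty$ reduction at $G(z_0)$. The mapping $(z,y)\mapsto\Xi(G(z)+y)$ is a submersion near $w_0$. Complete it to a local $C^\infty$ diffeomorphism $\Psi$ with $\Psi(w_0)=0$. Then $\Psi$ identifies $\widehat K$, near $w_0$, with a cone, namely the product of $Q$ and a linear space. Consequently, for $w\in\widehat K$ near $w_0$, the curve

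$$\tau\mapsto\Psi^{-1}\big((1+\tau)\Psi(w)\big),\qquad|\tau|\le1,$$

lies in $\widehat K$. Its velocity at $\tau=0$ is $E(w):=D\Psi(w)^{-1}\Psi(w)$. The vector field $E$ is $C^\infty$ on a full neighborhood of $w_0$, and

$$E(w)=w-w_0+O(\|w-w_0\|^2). \tag{4.5}$$

Define $\psi_\varepsilon(w):=\langle\nabla\hat\ell_\varepsilon,E(w)\rangle$. Near $w_0$, the derivatives of $\psi_\varepsilon$ of any fixed order are bounded uniformly in $\varepsilon$. Evaluating $\hat\ell_\varepsilon$ along the above curve gives

$$0\le\hat\ell_\varepsilon(w)+\tau\psi_\varepsilon(w)+\gamma\tau^2\quad\text{for $w\in\widehat K$ near $w_0$ and $|\tau|\le1$}, \tag{4.6}$$

where $\gamma$ does not depend on $w$, $\tau$, or $\varepsilon$.

Now let $w_\varepsilon(t):=(z_\varepsilon(p^t),0)$. For $t\in[t_0,1]$, by (4.3) and (4.4), there is a point $w\in\widehat K$ within $O(\varepsilon^{4k+2})$ of $w_\varepsilon(t)$, and $\hat\ell_\varepsilon(w)=O(\varepsilon^{4k+2})$. Taking $\tau=\pm\varepsilon^{2k+1}$ in (4.6), we obtain $\psi_\varepsilon(w)=O(\varepsilon^{2k+1})$, and hence

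$$\psi_\varepsilon(w_\varepsilon(t))=O(\varepsilon^{2k+1})\quad\text{for }t\in[t_0,1]. \tag{4.7}$$

The mapping $t\mapsto w_\varepsilon(t)$ is affine, and $w_\varepsilon(t)-w_0=O(\varepsilon)$ uniformly on $[0,1]$. Thus the derivative of order $2k+1$ of $t\mapsto\psi_\varepsilon(w_\varepsilon(t))$ is $O(\varepsilon^{2k+1})$ on $[0,1]$. Lagrange interpolation at $2k+1$ fixed nodes in $[t_0,1]$ shows that the estimate (4.7) also holds at $t=0$.

On the other hand, (4.2) and Taylor's formula for $z(\cdot)$ give $w_\varepsilon(0)-w_0=O(\varepsilon^{k+1})$. By (4.5) and (4.3),

$$\psi_\varepsilon(w_\varepsilon(0))=\hat\ell_\varepsilon(w_\varepsilon(0))-\hat\ell_\varepsilon(w_0)+O(\varepsilon^{2k+2})=-\varepsilon^{2k}+O(\varepsilon^{2k+2}).$$

This contradicts the estimate just obtained. ☐

Contact configurations come from nonnegative forms with many zeros. We call a nonzero nonnegative form $f$ of degree $2k$ *spanning* if no nonzero form of degree $k$ vanishes at all real zeros of $f$. Ternary sextics and quaternary quartics with ten zeros are classical (see [7]). We verify the properties that we need.

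**Example 4.1.** On the four-dimensional space $\{x\in\mathbb R^5:\sum x_i=0\}$, consider

$$f(x):=30\sum x_i^4-7\Big(\sum x_i^2\Big)^2 .$$

At a critical point of $\sum x_i^4$ on the unit sphere of this space, the coordinates are roots of a cubic with no quadratic term. They therefore take either two values, or three values with sum zero. Up to scaling and permutation, the critical points are

$$(3,3,-2,-2,-2),\quad(4,-1,-1,-1,-1),\quad(1,1,-1,-1,0),\quad(1,-1,0,0,0).$$

The corresponding values of $\sum x_i^4/(\sum x_i^2)^2$ are $7/30$, $13/20$, $1/4$, and $1/2$. Hence $f\ge0$, and $f(e_i+e_j)=0$ for $i\ne j$, where $e_i$ is the orthogonal projection of the $i$th unit vector onto our space.

Suppose that a quadratic form vanishes at these ten points, and let $B_{ij}$ be the value of its symmetric bilinear form at $(e_i,e_j)$. Then $\sum_jB_{ij}=0$, and $B_{ii}+B_{jj}+2B_{ij}=0$ for $i\neq j$. Summing over $j\ne i$ gives $B_{ii}=-\sum_jB_{jj}$ for every $i$. Thus all $B_{ii}$ vanish, and then so do all $B_{ij}$. The form $f$ is spanning.

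**Example 4.2.** The sextic of R. M. Robinson (see [7]),

$$f(x):=\sum_ix_i^6-\sum_{i\ne j}x_i^4x_j^2+3x_1^2x_2^2x_3^2,\qquad x\in\mathbb R^3,$$

is nonnegative by Schur's inequality. It vanishes at $(1,1,1)$ and $(1,1,0)$, and at their images under permutations and sign changes. If a cubic form vanishes at these points, then so does each of its parity components. These components are a multiple of $x_1x_2x_3$ and, up to permutation, forms $x_1(b_1x_1^2+b_2x_2^2+b_3x_3^2)$. The first is clearly zero. For the others we get $b_1+b_2=b_1+b_3=b_1+b_2+b_3=0$, so they are zero too. The form $f$ is spanning.

**Example 4.3.** On $\mathbb R^3\times\mathbb R^3$, with indices taken modulo $3$, consider

$$f(x,y):=\sum_ix_i^2\big(b_0y_i^2+b_1y_{i+1}^2+b_2y_{i+2}^2\big)-\langle x,y\rangle^2 .$$

By [6], this form is nonnegative if $b_1,b_2\ge0$, $1\le b_0\le2$, $b_0+b_1+b_2\ge3$, and $b_1b_2\ge(2-b_0)^2$. Take $(b_0,b_1,b_2):=(4/3,4/3,1/3)$.

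Since $f$ vanishes when $x=0$ or $y=0$, a quadratic form vanishing at its zeros is of the type $\sum B_{ij}x_iy_j$. The zeros $x=(1,\pm\sqrt2,0)$, $y=(\pm\sqrt2,1,0)$, with equal signs, and their cyclic shifts give

$$B_{ii}+B_{i+1,i+1}=0,\qquad B_{i,i+1}+2B_{i+1,i}=0.$$

The zeros $x=y\in\{-1,1\}^3$ give $B_{ij}+B_{ji}=0$ for $i\ne j$. Hence $B=0$, and $f$ is spanning.

**Corollary 4.1.** *The following convex sets have neither a smooth nor a definable formulation:*

(i) *any convex set $C\subset\mathcal M_{n,d}$ that contains $\delta_x$ for all $x$ in some open ball, if $n\ge3$ and $d\ge2$;*

(ii) *the cone $\mathcal P_{n,d}$, if $n\ge4$ and $d\ge2$;*

(iii) *the convex cone of separable matrices, generated by $uu^*\otimes vv^*$ with $u\in\mathbb C^{n_1}$ and $v\in\mathbb C^{n_2}$, if $n_1,n_2\ge4$.*

*Moreover, if $d\ge3$, then the sets in* (i) *with $n=2$ and the cone in* (ii) *with $n=3$ have no smooth jointly convex formulation.*

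**Proof.** Let $f$ be a spanning form of degree $2k$ on $\mathbb R^s$. In each case we construct a contact configuration of order $k$.

(i) Suppose that $n\ge s-1$ and $d\ge k$. Choose finitely many lines of zeros of $f$ on which no nonzero form of degree $k$ vanishes. Choose an affine hyperplane that misses the origin and meets all these lines, at points $x_1,\dots,x_N$. No nonzero polynomial of degree at most $k$ on this hyperplane vanishes at all the $x_i$. In particular, their convex hull has nonempty interior in the hyperplane. Take as the origin an interior point at which $f>0$. After scaling, the restriction of $f$ becomes a nonnegative polynomial $f_0$ on $\mathbb R^{s-1}$, with $f_0(0)=1$, that vanishes on a $k$-admissible set.

Fix the last $n-s+1$ coordinates at their values at the center of the given ball. Let $c(x)$ be evaluation at the point whose first $s-1$ coordinates are $x$, and put

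$$\ell_\varepsilon(L):=L\big(\varepsilon^{2k}f_0((\,\cdot\,-a)/\varepsilon)\big).$$

These functions are nonnegative on $C$ and satisfy (4.1). Their gradients are bounded because $\deg f_0\le2k$.

(ii) Suppose that $n\ge s$ and $d\ge k$. The zero set of $f$ is a union of lines through the origin. If a polynomial of degree at most $k$ vanishes on it, then so does each of its homogeneous components. Multiplying by powers of a linear form and using the spanning property, we see that these components are zero. In particular, the convex hull of the zero set is $\mathbb R^s$. Choose $b$ with $f(b)=1$. The zeros of $f(b+\cdot\,)$ then contain a $k$-admissible set.

Let $c(x)$ be the polynomial $\xi\mapsto f(x-\xi)$ in the first $s$ variables. Let $\ell_\varepsilon$ be evaluation at $\xi=a-\varepsilon b$, with any remaining variables set to zero. Then $\ell_\varepsilon(c(a+\varepsilon x))=\varepsilon^{2k}f(b+x)$, which gives (4.1).

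(iii) Take $f$ from Example 4.3, and choose $b$ and the admissible set as in (ii). Write $f(x,y)=\langle W,xx^T\otimes yy^T\rangle$, where $W$ is a sum of tensor products of real symmetric matrices. For complex $x$ and $y$, the number

$$\langle W,xx^*\otimes yy^*\rangle=\langle W,\operatorname{Re}(xx^*)\otimes\operatorname{Re}(yy^*)\rangle$$

is a sum of four values of $f$, and so is nonnegative. Let $c(x,y):=uu^T\otimes vv^T$, where $u:=(1,x,0,\dots,0)$ and $v:=(1,y,0,\dots,0)$. Write $a-\varepsilon b=(a',a'')$, and define linear mappings

$$R'u:=(u_1,u_2,u_3)-u_0a',\qquad R''v:=(v_1,v_2,v_3)-v_0a''.$$

The functions $\ell_\varepsilon(S):=\langle W,(R'\otimes R'')S(R'\otimes R'')^T\rangle$ are nonnegative on separable matrices and have bounded gradients. They satisfy (4.1) by the calculation in (ii).

Theorem 4.1, with Examples 4.1 and 4.3, now proves (i)–(iii). Theorem 4.2, with Example 4.2, proves the last assertion. ☐

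## 5. Degeneracy of Extended Formulations

In this section, we turn to a class of sets that includes the spectrahedra $\mathcal L_{n,d}$, which do have formulations. Their standard formulations have nonunique multipliers because a polynomial can be a sum of squares in several ways. We show that this nonuniqueness is forced by the geometry of the set.

Let $C\subset\mathcal L_{n,d}$ be convex, and suppose that $\delta_x\in C$ for all $x$ in an open ball $U\subset\mathbb R^n$. Given a formulation of $C$ and a polynomial $f\in\mathbb R[x]_{2d}$, consider the problem

$$(P_f)\qquad \operatorname{Min}_{z\in\Omega}\ \langle\pi z,f\rangle\quad\text{subject to}\quad G(z)\in K,$$

where $\langle L,f\rangle:=L(f)$. For $a\in U$, the objectives that are minimized over $C$ at $\delta_a$ form, up to additive constants, the convex cone

$$\mathcal N_a:=\{f\in\mathbb R[x]_{2d}:f(a)=0,\ L(f)\ge0\text{ for all }L\in C\}.$$

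We need the following second-order necessary condition [5, Theorem 3.45]. Let $z_0$ be a local minimizer of a $C^2$ function $\varphi$ subject to $\mathcal G(z)\in Q$, where $Q$ is a closed convex cone, $\mathcal G$ is $C^2$, $\mathcal G(z_0)=0$, and Robinson's constraint qualification holds. If $D\varphi(z_0)h=0$ and $D\mathcal G(z_0)h\in Q$, then some Lagrange multiplier $\mu$ satisfies

$$D^2\varphi(z_0)(h,h)+\langle\mu,D^2\mathcal G(z_0)(h,h)\rangle\ge0. \tag{5.1}$$

**Theorem 5.1.** *Let $n\ge2$ and $d\ge2$. Let $C\subset\mathcal L_{n,d}$ be a convex set containing $\delta_x$ for all $x$ in an open ball $U$, and consider a smooth or definable formulation of $C$. Put $g_a(x):=(x_1-a_1)^2+(x_2-a_2)^2$. Then, for almost every $a\in U$ and every $z_0\in\Phi$ with $\pi z_0=\delta_a$, the following holds.*

(i) *If $f-\beta g_a^2\in\mathcal N_a$ for some $\beta>0$, in particular if $f\in\operatorname{ri}(\mathcal N_a)$, then $(P_f)$ has more than one Lagrange multiplier at $z_0$.*

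(ii) *The point $z_0$ is degenerate.*

**Proof.** Apply Proposition 3.1 with $c(x):=\delta_x$ and $r:=5$, and fix $a\notin A$ and $z_0$. We use coordinates centered at $a$ and write $g:=g_a$. Let $\mathcal G=\Xi\circ G$ be the reduced mapping at $z_0$. The relation $\lambda=D\Xi(G(z_0))^*\mu$ identifies the multipliers of $(P_f)$ with the elements of

$$\Lambda(f):=\{\mu\in Q^-:\ \pi_0^*f+D\mathcal G(z_0)^*\mu=0\}.$$

For $f\in\mathcal N_a$, the point $z_0$ solves $(P_f)$, so $\Lambda(f)\neq\emptyset$ by (2.1). Clearly $\Lambda(f)+\Lambda(f')\subset\Lambda(f+f')$.

Consider the identity

$$g^2=f_1+f_2,\qquad f_1:=(x_1^2-x_2^2)^2,\quad f_2:=(2x_1x_2)^2.$$

All three polynomials belong to $\mathcal N_a$. Choose $\mu_j\in\Lambda(f_j)$, $j=1,2$. We will find an element of $\Lambda(g^2)$ different from $\mu_1+\mu_2$.

In the plane of the first two coordinates, $f_1$ vanishes at the four points $(\pm1,\pm1)$, and $f_2$ vanishes at the four points $(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$. Let $z_0+u_1$ and $z_0+u_2$ be the corresponding averages $z_\varepsilon(p)$ with equal weights. The two configurations have mean zero and the same second moments. By (3.4), there is a single vector $h$ such that

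$$u_j=\varepsilon^2h+O(\varepsilon^3),\qquad j=1,2.$$

By (3.3) and (2.3), $\operatorname{dist}(\mathcal G(z_0+u_j),Q)=O(\varepsilon^5)$. Dividing by $\varepsilon^2$ gives $D\mathcal G(z_0)h\in Q$. By (3.2),

$$\langle\pi_0u_j,f_j\rangle=O(\varepsilon^5),\qquad\langle\pi_0h,g\rangle=2,\qquad\langle\pi_0h,g^2\rangle=0. \tag{5.2}$$

Put $b:=D^2\mathcal G(z_0)(h,h)$. Since $\mu_j\in\Lambda(f_j)$, we have

$$O(\varepsilon^5)\ge\langle\mu_j,\mathcal G(z_0+u_j)\rangle=-\langle\pi_0u_j,f_j\rangle+\tfrac12\varepsilon^4\langle\mu_j,b\rangle+o(\varepsilon^4).$$

Thus $\langle\mu_j,b\rangle\le0$ for $j=1,2$, and

$$\langle\mu_1+\mu_2,b\rangle\le0. \tag{5.3}$$

Next, every $L\in\mathcal L_{n,d}$ satisfies $L(g^2)-L(g)^2=L\big((g-L(g))^2\big)\ge0$. Hence $z_0$ minimizes over $\Phi$ the function

$$\varphi(z):=\langle\pi z,g^2\rangle-\langle\pi z,g\rangle^2 .$$

Since $\langle\pi z_0,g\rangle=0$, the multiplier set of this problem is $\Lambda(g^2)$. By (5.2), $D\varphi(z_0)h=0$ and $D^2\varphi(z_0)(h,h)=-8$. Condition (5.1) therefore gives $\mu\in\Lambda(g^2)$ with $\langle\mu,b\rangle\ge8$. By (5.3), $\mu\ne\mu_1+\mu_2$, so $\Lambda(g^2)$ has at least two elements.

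If $f-\beta g^2\in\mathcal N_a$, then $\Lambda(f)$ contains $\beta\Lambda(g^2)+\Lambda(f-\beta g^2)$, and the last summand is nonempty. This proves (i). At a nondegenerate point the multiplier is unique [17, Theorem 2.1], so (ii) follows. ☐

**Corollary 5.1.** *Consider any smooth or definable formulation of the spectrahedron $\mathcal M_{2,2}=\mathcal L_{2,2}$. For almost every quartic $f$ in two variables with a positive definite leading form, $(P_f)$ has optimal solutions, and at each of them the Lagrange multiplier is nonunique.*

**Proof.** Let $A\subset\mathbb R^2$ be the union of the exceptional null sets of Theorem 5.1 over countably many balls covering the plane. Fix a quartic $f_0$ with a positive definite leading form, and put $f:=f_0-\langle b,\cdot\,\rangle$. The minimal value of $f$ is a finite concave function of $b$.

For almost every $b$, this function is differentiable, $b$ is a regular value of $\nabla f_0$, and $b$ lies outside the null set $\nabla f_0(A)$. For such $b$, the polynomial $f$ has a unique minimizer $a$, its Hessian at $a$ is positive definite, and $a\notin A$. Consequently,

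$$f-f(a)\ge\beta(g_a+g_a^2)\quad\text{for some }\beta>0.$$

Any minimizer $L$ of $L(f)$ over $\mathcal M_{2,2}$ therefore satisfies $L(g_a+g_a^2)=0$. By the Cauchy–Schwarz inequality for $L$, this forces $L=\delta_a$. Thus the solutions of $(P_f)$ are the points of $\Phi$ lying over $\delta_a$, and Theorem 5.1(i) applies to $f-f(a)$. Fubini's theorem completes the proof. ☐

The upper Lipschitz estimate of [17, Theorem 5.1(i)] implies uniqueness of the multiplier. Its hypothesis thus fails for almost all of these objectives, in every smooth or definable formulation. This contrasts with the cone $\mathcal P_{2,2}$, which by Hilbert's theorem is a linear image of a semidefinite cone and so has a nondegenerate formulation.

We can now collect the results on moment sets.

**Theorem 5.2.** *Let $n,d\ge1$.*

(i) *The set $\mathcal M_{n,d}$ has a nondegenerate formulation that is smooth or definable iff $n=1$ or $d=1$. In all other cases, it is not an affine image of a $C^\infty$-cone reducible set, nor of a definable $C^2$-cone reducible set.*

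(ii) *The set $\mathcal M_{n,d}$ has a smooth jointly convex formulation iff $n=1$, $d=1$, or $n=d=2$.*

(iii) *If $n\ge3$ and $d\ge2$, then $\mathcal M_{n,d}$ has neither a smooth nor a definable formulation.*

**Proof.** Assertion (i) follows from Proposition 2.1, Example 2.1, and Theorem 5.1(ii). In the three cases listed in (ii), the set $\mathcal M_{n,d}$ is a spectrahedron, and Example 2.1 applies. Otherwise, either $n\ge3$ and $d\ge2$, or $n=2$ and $d\ge3$. Both cases are covered by Corollary 4.1, which also gives (iii). ☐

**Remark 5.1.** Several cases are not decided here. We do not treat $C^2$ formulations that are neither smooth nor definable, since Proposition 3.1 is not available for them. For $\mathcal M_{2,d}$ and $\mathcal P_{3,d}$ with $d\ge3$, our nonexistence proof needs smoothness and joint convexity. Finally, the cones $\mathcal P_{3,2}$ and $\mathcal P_{2,d}$, $d\ge3$, have no semidefinite formulations [16], but our argument does not exclude nonlinear ones.
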